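# Optimally robust and private versions of black-box estimators via pseudo-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an estimator which is available only as a black box, and is neither robust nor unbiased, can be made optimally robust to adversarial contamination, and also differentially private, with polynomially many evaluations. The method modifies subsample-and-aggregate. The aggregator receives *pseudo-values*, which measure the effect of inserting one record into an anchor dataset. When the anchors are taken from the data, we assume only a finite variance. The error is then that of an oracle who winsorizes the estimator's influence function, plus a term due to its nonlinear remainder, and both terms are necessary. Write $t\approx\eta+1/(n\varepsilon)$, where $\eta$ is the contamination level and $\varepsilon$ is the privacy budget. A smooth estimator with a subgaussian influence function pays $t\sqrt{\log(1/t)}$, whereas subsample-and-aggregate can be forced to pay $t^{2/3}$ for every block size and every aggregator. When the anchors can be simulated from a smooth parametric model and a coarse pilot is available, the remainder term disappears. Any estimator with mean squared error of the parametric order then yields the rate $\sqrt{d/n}+\eta+d/(n\varepsilon)$.

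## 1 Introduction

Subsample-and-aggregate (Nissim et al., 2007) is the standard way to privatize an estimator $T$ whose inner workings are unavailable. One evaluates $T$ on disjoint blocks of $k$ records and combines the results with a private location estimator. With a median as the combining rule, the same scheme is also the standard generic defence against outliers. Ramsay and Spicker (2025) studied the two goals together, using a private winsorized mean as the aggregator. Their bound contains the bias of $T$ under contamination. They conclude that the block size must be tuned to this bias, and that $T$ should itself be robust when outliers are expected.

A better aggregator cannot close the gap to tailor-made estimators. Let $t\approx\eta+1/(n\varepsilon)$ be the fraction of records whose influence must be suppressed. These records touch a fraction $kt$ of the blocks, and block values fluctuate on the scale $k^{-1/2}$, so the aggregator loses $t\sqrt k$. The bias of $T$ is typically $1/k$, and the best compromise is $t^{2/3}$. An analyst who knew the influence function of $T$ could instead winsorize it record by record, and lose only about $t$.

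Here, we show that black-box access is enough to match this analyst. We use blocks as *anchors*, into which the other records are inserted one at a time. The resulting change in $T$ estimates the influence of the inserted record. Aggregating these changes removes the penalty for large blocks, and nothing is required of $T$ on contaminated inputs.

### 1.1 Related work

Smith (2011) showed that subsample-and-aggregate preserves the limiting distribution of $T$ under moment and bias conditions. Linder et al. (2025) and Steinke and Steinke (2026) evaluate an arbitrary function on larger, overlapping subsets, and show that this has an exponential cost in evaluations. Brown et al. (2026) avoid that cost for monotone statistics, and Afzali et al. (2026) consider high-dimensional outputs.

In robust statistics, the usual generic method is median-of-means (Joly and Lugosi, 2016; Minsker, 2019). It pays $\sqrt\eta$ in general, and $\eta^{2/3}$ for light-tailed means (de Juan and Mazuelas, 2025). Other general approaches need gradients (Diakonikolas et al., 2019), an estimating equation (Avella-Medina, 2021), or the candidate densities (Bun et al., 2019). The reductions of Hopkins et al. (2023) and Asi et al. (2023) start from an estimator that is already robust.

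The closest work is that of Chaudhuri et al. (2024), who privatize U-statistics by reweighting records according to empirical Hájek projections. Their method takes the range or subgaussian constant of the whole kernel as an input, and their bounds depend on it. They do not treat contamination.

Several of our ingredients are classical. Pseudo-values are due to Tukey (1958), and Hinkley and Wang (1980) proposed trimming them. The ordinary jackknife cannot serve here, since one bad record may spoil every pseudo-value. Numerical influence functions appear in Carone et al. (2019), and robust estimators calibrated by simulation appear in Genton and Ronchetti (2003).

### 1.2 Contributions

This paper makes four contributions. (i) We give a robust and private version of any statistic with finite variance, with a finite-sample bound in terms of its influence function and remainder (Theorem 1 and Corollary 1). (ii) We prove matching lower bounds, one of which holds for every statistic and every distribution (Theorem 2). (iii) We prove that subsample-and-aggregate cannot attain these rates (Proposition 1). (iv) For smooth models that can be simulated, we show that a mean squared error bound and a coarse pilot suffice for the optimal cost of contamination and privacy in every dimension. A variant with dimension-free contamination error runs in time polynomial in the dimension (Theorem 3).

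## 2 Preliminary material

### 2.1 Problem statement

We use the contamination model of Ramsay and Spicker (2025), with records in an arbitrary space $\mathcal X$.

**Condition 1.** The records $X_1,\dots,X_{2n}$ are independent with distribution $P$. We observe a dataset that differs from them in at most $2\eta n$ entries, where $2\eta n$ is a known integer. The changes may depend on the records, but not on the algorithm's internal randomness.

The black box is a symmetric statistic $T\colon\mathcal X^k\to\mathbb R^d$. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/8$ and $\Lambda=d+\log(1/\delta)$. The letter $v$ denotes a unit vector, and $y_v=\langle v,y\rangle$. We write $B(z,R)$ for a closed Euclidean ball and $\phi_\tau$ for projection onto $[-\tau,\tau]$. The constants $c$ and $C$, and those hidden by $\lesssim$, are universal.

### 2.2 Differential privacy

Two datasets are adjacent if they differ in one entry.

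**Definition 1** (Dwork et al., 2006). An estimator $\tilde\theta$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr(\tilde\theta(\mathbf x)\in A)\le e^\varepsilon\Pr(\tilde\theta(\mathbf x')\in A)$ for all adjacent $\mathbf x,\mathbf x'$ and all measurable $A$.

If a score $\lambda(y;\mathbf x)$ changes by at most one between adjacent datasets, then a draw from the density proportional to $e^{-\varepsilon\lambda(y;\mathbf x)/2}$ is $\varepsilon$-DP (McSherry and Talwar, 2007).

### 2.3 The Hájek projection

If $T$ has finite variance under $P^k$, we can write
$$T(X_1,\dots,X_k)=\theta+\frac1k\sum_{i=1}^k\psi(X_i)+W,\tag{1}$$
where $\theta=\mathbb ET$ and $\psi(x)=k\{\mathbb ET(x,X_2,\dots,X_k)-\theta\}$. The remainder $W$ is orthogonal to every function of a single record (Hoeffding, 1948). We call $\psi$ the influence function, and define
$$\sigma^2=\sup_v\mathbb E\psi_v^2,\qquad r^2=\sup_v\mathbb EW_v^2,\qquad \omega(t)=\sup_v\ \sup_{0\le w\le1,\ \mathbb Ew\le t}\mathbb E\big[|\psi_v(X)|\,w(X)\big].$$

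Thus $\omega(t)$ is the largest total influence of a fraction $t$ of the population. It is at most $t^{1-1/p}\sup_v\|\psi_v\|_{L^p}$, and it is $O(t\sqrt{\log(e/t)})$ when $\psi$ is subgaussian. The ratio $\omega(t)/t$ is nonincreasing.

### 2.4 A private aggregator

Fix a $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$, so that $\|y\|\le2\max_{v\in\mathcal V}y_v$. A *ladder* of height $K$ is a family of statistics $M(v,s;\mathbf x)$, for $v\in\mathcal V$ and integers $|s|\le K$, such that
$$M(v,s;\mathbf x)\le M(v,s+1;\mathbf x')\quad\text{whenever }\mathbf x,\mathbf x'\text{ are equal or adjacent.}\tag{2}$$
Consecutive order statistics are the basic example.

Given a ball $B(z_0,R)$ and a resolution $0<\gamma\le R$, put $f_s(y)=\max_{v\in\mathcal V}\{y_v-M(v,s)\}$. Let $\lambda(y)$ be the least $s\in\{0,\dots,K\}$ such that
$$f_s(y)\le\min_{z\in B(z_0,R)}f_{-s}(z)+\gamma,\tag{3}$$
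and let $\lambda(y)=K$ if there is none. The *ladder aggregator* draws $\tilde\theta$ from $B(z_0,2R)$ with density proportional to $e^{-\varepsilon\lambda/2}$. It combines the shifted inverse mechanism of Fang et al. (2022) with the intersection of slabs used by Lugosi and Mendelson (2021).

**Lemma 1.** *The ladder aggregator is $\varepsilon$-DP. Suppose that $2\varepsilon^{-1}\{d\log(2R/\gamma)+\log(1/\delta)\}\le J<K$. Then, with probability at least $1-\delta$, every $z\in B(z_0,R)$ satisfies*
$$\|\tilde\theta-z\|\le4\max_{v\in\mathcal V,\,|s|\le J}|M(v,s)-z_v|+2\gamma .$$

The proof is in Appendix A.

## 3 A new robust and private black-box estimator

For a set $S$ of $k$ records and a further record $x$, define
$$Y(S,x)=\sum_{y\in S}T(S-y+x)-(k-1)T(S),$$
where $S-y+x$ is $S$ with $y$ replaced by $x$. If $W=0$ in (1), then $Y(S,x)=\theta+\psi(x)$ exactly. In general, the error in one such value can be as large as $kr$. Averaging over subsets of a larger anchor damps this error, and using many disjoint anchors protects against corrupted ones.

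Let $C_0$ be a large constant. Let $K$ be the least multiple of four with
$$K\ge C_0\Big(\eta n+\frac{d\log(2R/\gamma)+\log(1/\delta)}{\varepsilon}\Big),\qquad\text{and put } t=K/n .$$

**Definition 2.** Suppose that $kt\le1/12$. The *pseudo-value estimator* $\tilde\theta$ is computed as follows.

1. Split the data into two halves. In each half, form $m=2K+1$ disjoint anchors of size $L=\lfloor n/m\rfloor$.
2. For each anchor and each record $x$ in the opposite half, average $Y(S,x)$ over $L$ fresh, independent, uniformly random $k$-subsets $S$ of the anchor. Each anchor now has $n$ pseudo-values.
3. For each anchor and each $v\in\mathcal V$, sort the projections of its pseudo-values on $v$. Let $A(v,s)$ be the mean of those with ranks $K+1+s,\dots,n-K+s$.
4. In each half, take the $(K+1+s)$th smallest of the $m$ values $A(v,s)$. Let $M(v,s)$ be the average of these two numbers.
5. Apply the ladder aggregator to $M$, with the ball $B(0,R)$ and resolution $\gamma$.

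**Condition 2.** $T$ has finite variance under $P^k$, and $\|\theta\|\le R$.

We can now state the first main result. Write $\bar\psi=(2n)^{-1}\sum_{i}\psi(X_i)$.

**Theorem 1.** *For every $T$, the estimator $\tilde\theta$ is $\varepsilon$-DP and uses at most $2(k+1)n^2$ evaluations of $T$. Under Conditions 1 and 2, with probability at least $1-\delta$,*
$$\|\tilde\theta-\theta\|\lesssim\sigma\sqrt{\Lambda/n}+\omega(t)+ktr+\gamma.\tag{4}$$
*On the same event, if $\|\theta+\bar\psi\|\le R$, then*
$$\|\tilde\theta-\theta-\bar\psi\|\lesssim\omega(t)+ktr+\gamma+\Xi,\tag{5}$$
*where $\Xi\ge0$ is a random variable with $\mathbb E\,\Xi\le5^d\omega(t)$.*

Appendix B contains the proof. The algorithm is not given $\sigma$, $\omega$ or $r$. The bound has no term of order $t\sqrt k$, so we may simply take $k$ as large as Definition 2 allows.

**Corollary 1.** *Suppose that Condition 1 holds and that a sequence of estimators satisfies*
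$$T_k=\theta_0+\frac1k\sum_{i=1}^k\psi_0(X_i)+R_k,\qquad\mathbb E\psi_0=0,\qquad\sup_v\mathbb E\langle v,R_k\rangle^2\le r_k^2.\tag{6}$$
*Let $\sigma_0<\infty$ and $\omega_0$ be defined from $\psi_0$. Take $k=\lfloor1/(12t)\rfloor\ge1$, and suppose that $\|\theta_0\|+r_k\le R$. Then, with probability at least $1-\delta$,*
$$\|\tilde\theta-\theta_0\|\lesssim\sigma_0\sqrt{\Lambda/n}+\omega_0(t)+r_k+\gamma .$$
*If $d$, $P$ and $R>\|\theta_0\|$ are fixed, $\delta=\gamma=1/n$, and $\omega_0(t)+r_k=o(n^{-1/2})$, then $\tilde\theta=\theta_0+\bar\psi_0+o_P(n^{-1/2})$.*

**Remark 1** (Smooth estimators). If $r_k=O(1/k)$, then the total cost of contamination and privacy is $\omega_0(t)+O(t)$. This is $O(t^{1-1/p})$ when $\psi_0$ has $p$ moments, which is the optimal rate for a plain mean. For example, Ramsay and Spicker (2025) consider the maximum likelihood estimator of a normal variance. It is biased, and one outlier can move it arbitrarily far. For standard normal data, $\psi_0(x)=x^2-1$ and $r_k=\sqrt3/k$, so its pseudo-value version pays $O(t\log(1/t))$.

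**Remark 2** (Computation). The number of evaluations does not grow with $d$, but the aggregation step takes time exponential in $d$. For $d=1$, the sets defined by (3) are intervals, and the whole procedure runs in polynomial time.

## 4 Lower bounds

We say that a target is *not estimable to accuracy $a$* on a family of distributions if every $\varepsilon$-DP estimator errs by at least $a$, with probability greater than $\delta$, for some member of the family and some corruption. The estimator may be designed with full knowledge of $T$ and of the family. Put
$$u_0=\frac\eta4+\frac{\log(1/(4\delta))}{8n\varepsilon},\qquad u_d=u_0+\frac{d\log2}{8n\varepsilon},$$
and assume that $u_d\le1$.

**Theorem 2.**

*(a) For every $T$ and $P$ with finite variance and $ku_0\le1/4$, there is a distribution $Q\le P/(1-u_0)$ such that $\mathbb ET$ is not estimable to accuracy $\omega(u_0)/4-ku_0r$ on $\{P,Q\}$.*

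*(b) For all $k\ge2$ and $a,b>0$, there are a statistic $T$ and a finite family with $\omega(u_d)\le a$ and $r\le b$, on which $\mathbb ET$ is not estimable to accuracy $(a+ku_db)/24$.*

*(c) For $0<\alpha\le1$, there are a sequence $T_k$ and two distributions satisfying (6) with $\psi_0=0$ and $r_k=k^{-\alpha}$, on which $\theta_0$ is not estimable to accuracy $u_0^\alpha/2$.*

In part (a), $Q$ is obtained from $P$ by deleting mass, as in the notion of instance optimality of Dick et al. (2023). Hence the term $\omega(t)$ is needed in every problem where it dominates the remainder term. Parts (b) and (c) show that the remainder terms in Theorem 1 and Corollary 1 cannot be improved in general.

We have $t\asymp u_0$ whenever $\eta n$ is the leading term in $K$, or $d\log(2R/\gamma)\lesssim\log(1/\delta)$. In all cases, $t$ and $u_d$ differ by at most a factor of order $\log(2R/\gamma)$.

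The next result makes the calculation in Section 1 precise.

**Proposition 1.** *Let the records be pairs $(U,V)$ of independent variables, with $U\sim\mathcal N(\theta_0,1)$ and $V\sim\mathcal N(0,a)$, where $|\theta_0|\le1$ and $0\le a\le1$. Let $T_k=\bar U+\bar V^2$. For every $k$ and every fixed partition into blocks of size $k$, any $\varepsilon$-DP aggregator of the block values errs by at least $u_0^{2/3}/2$, with probability greater than $\delta$, for some $(\theta_0,a)$ and some corruption.*

For this statistic, Corollary 1 with $\gamma=t$ gives error $O(\sqrt{\Lambda/n}+t\sqrt{\log(1/t)})$. Both results of this section are proved in Appendix C.

## 5 Simulated anchors

Anchors taken from the data must usually be free of outliers, which forces $k\lesssim1/t$. When $T$ fits a parametric model, such as a linear mixed model, we can simulate the anchors instead. They are then clean and public, and may be of any size. We never evaluate the likelihood.

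**Condition 3.** $P=P_{\theta_*}$ belongs to a family $\{P_\theta\}$ from which we can sample. On $B(\theta_*,1)$, the densities $p_\theta$ are differentiable in $L^1$ with derivative $\dot\ell_\theta p_\theta$, and for every $v$,
$$\mathbb E_\theta\langle v,\dot\ell_\theta\rangle^4\le1,\qquad\int|\langle v,\dot\ell_\theta p_\theta-\dot\ell_{\theta'}p_{\theta'}\rangle|\le\|\theta-\theta'\| .$$

The constants in Condition 3 only fix the scale of $\theta$. After a dimension-free rescaling, the condition holds for Gaussian means, and for logistic regression with standard Gaussian covariates. By Jensen's inequality, it is preserved when latent variables are integrated out.

**Condition 4.** $T$ is bounded and $k\ge n$. For a known $\bar\sigma\ge1$, we have $\mathbb E_\theta\langle v,T-\theta\rangle^2\le\bar\sigma^2/k$ for all $v$ and all $\theta\in B(\theta_*,1)$.

The size of the bound on $T$ plays no role. We do not assume that $T$ is continuous or asymptotically linear.

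**Definition 3.** Given a centre $\theta$ and a radius $\rho$, the *swap statistic* of a record $x$ is obtained as follows. Draw $x^\circ\sim P_\theta$, draw $\vartheta$ uniformly from $B(\theta,\rho)$, and draw independent anchors $S_1,\dots,S_k\sim P_\vartheta^{k-1}$. Then put
$$D(x)=\sum_{l=1}^k\{T(x,S_l)-T(x^\circ,S_l)\}.$$

Each swap statistic involves one real record, so the aggregator receives one input per record. We show that a winsorized mean of swap statistics approximates $\theta_*-\theta$. Repeating this step while halving $\rho$ gives the second main result.

**Theorem 3.** *Suppose that Conditions 1, 3 and 4 hold, and that we are given a pilot within distance $c\bar\sigma^{-3}$ of $\theta_*$. Each estimator below uses at most $4nk$ evaluations of $T$, and is $\varepsilon$-DP for every $T$, every model and every fixed pilot.*

*(a) There is an estimator such that, with probability at least $1-\delta$,*
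$$\|\tilde\theta-\theta_*\|\lesssim\bar\sigma\sqrt{\frac\Lambda n}+\bar\sigma^3\Big(\eta+\frac\Lambda{n\varepsilon}\Big).$$

*(b) There is an estimator running in time polynomial in $n$, $k$ and $\Lambda$, counting a call to $T$ or to the simulator as one step, such that, with probability at least $1-\delta$,*
$$\|\tilde\theta-\theta_*\|\lesssim\bar\sigma\sqrt\eta+\bar\sigma\,\tilde O\big(\sqrt{\Lambda/(n\varepsilon)}\big),$$
*where $\tilde O$ hides logarithmic factors.*

Appendix D gives the algorithms and the proof. The level $\eta$ may be a small constant, although $T$ is run on at least $n$ records and a single outlier may destroy it.

**Remark 3** (Optimality). When $\bar\sigma=O(1)$, the first term in part (a) is the usual parametric rate, and the second is optimal up to a constant factor. Indeed, Condition 3 gives $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|/2$. Apply Lemma 2 of Appendix C to $2^d+1$ points that are $u_d/3$ apart in a ball of radius $u_d$. When $u_d$ is below the accuracy of the pilot, this shows that error of order $\eta+\Lambda/(n\varepsilon)$ is unavoidable, even with a known likelihood.

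**Remark 4** (On the pilot). Theorem 3 is a local result, but the pilot needs only constant accuracy and may depend on the data. Suppose that $k_0t\le1/3$, and that an estimator on $k_0$ records is within $a$ of $\theta_*$ in each fixed direction with probability $49/50$. The order statistics of its projections over $2K+1$ disjoint blocks form a ladder. Chernoff's bound and Lemma 1 then give an $\varepsilon$-DP pilot with error $4a+2\gamma$. Thus, whenever ordinary subsample-and-aggregate reaches a small constant accuracy, part (a) upgrades it to the optimal rate, with total budget $2\varepsilon$. For larger $t$, the pilot must come from another source.

## A Proof of Lemma 1

Let $\mathbf x,\mathbf x'$ be adjacent and let $0\le s<K$. By (2),
$$f_{s+1}(\cdot\,;\mathbf x')\le f_s(\cdot\,;\mathbf x)\qquad\text{and}\qquad f_{-s}(\cdot\,;\mathbf x)\le f_{-s-1}(\cdot\,;\mathbf x').$$
Thus (3) for $(s,\mathbf x)$ implies (3) for $(s+1,\mathbf x')$. Hence $\lambda$ changes by at most one, which proves privacy.

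The function $f_0$ is 1-Lipschitz, so $\lambda=0$ on the ball of radius $\gamma$ about its minimizer over $B(z_0,R)$. Comparing volumes gives
$$\Pr(\lambda(\tilde\theta)>J)\le(2R/\gamma)^de^{-\varepsilon J/2}\le\delta .$$

Suppose that $s=\lambda(\tilde\theta)\le J$, and let $a$ be the maximum in the statement. Then $f_s(\tilde\theta)\le f_{-s}(z)+\gamma\le a+\gamma$. It follows that $\tilde\theta_v-z_v\le2a+\gamma$ for all $v\in\mathcal V$, and so $\|\tilde\theta-z\|\le4a+2\gamma$. ∎

## B Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The number of evaluations is $2mnL(k+1)\le2(k+1)n^2$. Since $kt\le1/12$, we have $L\ge4k$ and $1/(4t)\le L\le1/(2t)$. Put
$$q=kr/L\le4ktr,\qquad\tau=60\{\omega(t)+q+\gamma\}/t .$$

**Step 1: $M$ is a ladder.** Fix the random index sets used in Definition 2. If two lists differ in at most one entry, then the $j$th smallest entry of one is at most the $(j+1)$th smallest entry of the other.

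Now change one record. Each anchor in the opposite half has at most one pseudo-value changed. In the record's own half, at most one anchor is affected. Hence, in each half, $A(v,s;\mathbf x)\le A(v,s+1;\mathbf x')$ for all anchors but at most one. Raising the rank from $K+1+s$ to $K+2+s$ absorbs this exception, so (2) holds. By Lemma 1, $\tilde\theta$ is $\varepsilon$-DP for each choice of index sets, and therefore also for a random choice.

In Steps 2 and 3, we work with the uncorrupted sample, fix $v\in\mathcal V$, and drop the subscript $v$.

**Step 2: moments of a pseudo-value.** By (1), the pseudo-value of $X_i$ for an anchor $\mathcal B$ equals $\theta+\psi(X_i)+e_i$. Here $e_i$ is the average, over $L$ random sets $S$, of
$$\sum_{y\in S}W(S-y+X_i)-(k-1)W(S).\tag{7}$$

The Hoeffding decomposition of the remainder is $W=\sum_{j=2}^k\sum_{|I|=j}h_j(X_I)$, where each $h_j$ is symmetric and has mean zero in each argument. The numbers $w_j=\binom kj\mathbb Eh_j^2$ sum to at most $r^2$. Let $U_{\mathcal B}(h)$ denote the U-statistic with kernel $h$ computed from $\mathcal B$. We use the identities
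$$k\binom{k-1}j-(k-1)\binom kj=(1-j)\binom kj,\qquad k\binom{k-1}{j-1}=j\binom kj .$$
They show that the average of (7) over all $k$-subsets $S$ of $\mathcal B$ is $a_{\mathcal B}+g_{\mathcal B}(X_i)$, where
$$a_{\mathcal B}=\sum_{j\ge2}(1-j)\binom kjU_{\mathcal B}(h_j),\qquad g_{\mathcal B}(x)=\sum_{j\ge2}j\binom kjU_{\mathcal B}(h_j(x,\cdot)).$$

Since $X_i$ is independent of $\mathcal B$, we have $\mathbb E[e_i\mid\mathcal B]=a_{\mathcal B}$. The terms in each sum are orthogonal, and $k/L\le1/4$. Therefore
$$\mathbb Ea_{\mathcal B}^2=\sum_{j\ge2}(j-1)^2w_j\frac{\binom kj}{\binom Lj}\le\sum_{j\ge2}(j-1)^2\Big(\frac kL\Big)^jw_j\le q^2,$$
$$\mathbb Eg_{\mathcal B}(X_i)^2=k\sum_{j\ge2}jw_j\frac{\binom{k-1}{j-1}}{\binom L{j-1}}\le k\sum_{j\ge2}j\Big(\frac kL\Big)^{j-1}w_j\le2Lq^2 .$$
The $L^2$ norm of (7) is at most $2kr$, so sampling the sets $S$ adds variance at most $4k^2r^2/L=4Lq^2$. Altogether, $\mathbb Ee_i^2\le7Lq^2$.

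Call $\mathcal B$ *good* if $|a_{\mathcal B}|\le10q$ and $\mathbb E[e_i^2\mid\mathcal B]\le350q^2/t$. By Markov's inequality, an anchor is bad with probability at most $1/50$. The anchors are independent. By Chernoff's bound, each half therefore has at most $K/2$ bad anchors, except with probability $2e^{-cK}$.

**Step 3: a good anchor.** Let $p=\Pr(|\psi|>\tau)$. The definition of $\omega$ gives $\tau\min(p,t)\le\omega(t)$, and hence
$$p\le t/8,\qquad\mathbb E\big[|\psi|\mathbf 1\{|\psi|>\tau\}\big]\le\omega(t).\tag{8}$$

Condition on a good anchor. The $n$ pairs $(\psi(X_i),e_i)$ are then independent and identically distributed. The second moment bound gives $\Pr(|e_i|>\tau)\le t/8$ and $|\mathbb E\phi_\tau(e_i)|\le16q$. Define
$$Z_i=\theta+\phi_\tau(\psi(X_i))+\phi_\tau(e_i).$$
Except with probability $3e^{-cK}$, two things happen. First, by Chernoff's bound, $Z_i$ differs from the pseudo-value for at most $K/2$ indices. Second, by Bernstein's inequality,
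$$\Big|\frac1n\sum_i\phi_\tau(e_i)\Big|\lesssim q+\sqrt{\frac{q^2}{t}\cdot\frac Kn}+\frac{\tau K}n\lesssim\tau t .$$

For $|s|\le K/2$, the first fact places $A(v,s)$ between the mean of the $n-2K$ smallest $Z_i$ and the mean of the $n-2K$ largest. Since $|Z_i-\theta|\le2\tau$, both are within $C\tau t$ of the mean of all the $Z_i$. Thus
$$\Big|A(v,s)-\theta-\frac1n\sum_i\phi_\tau(\psi(X_i))\Big|\lesssim\tau t,\tag{9}$$
where the sum runs over the half opposite to the anchor.

**Step 4: conclusion.** Take a union bound over directions and anchors. The total failure probability is at most $C5^dKe^{-cK}\le\delta/3$ when $C_0$ is large.

For $|s|\le K/2$, the rank $K+1+s$ lies between $K/2+1$ and $m-K/2$. The value selected in each half therefore lies between the values of two good anchors, and so it satisfies (9). Averaging the two halves gives
$$\Big|M(v,s)-\theta_v-\frac1{2n}\sum_{i=1}^{2n}\phi_\tau(\psi_v(X_i))\Big|\lesssim\tau t.\tag{10}$$
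Since $2\eta n\le K/4$, repeated use of (2) shows that the ladder computed from the corrupted data satisfies (10) for all $|s|\le K/4$. We apply Lemma 1 with $J=K/4$ and failure probability $\delta/3$.

For (4), take $z=\theta$. By (8) and Bernstein's inequality, with probability at least $1-\delta/3$ the average in (10) has absolute value at most $\omega(t)+C\sigma\sqrt{\Lambda/n}+C\tau\Lambda/n$ for all $v\in\mathcal V$. Since $\Lambda/n\le t$, this proves (4).

For (5), take $z=\theta+\bar\psi$ and
$$\Xi=\max_{v\in\mathcal V}\frac1{2n}\sum_{i=1}^{2n}|\psi_v(X_i)|\mathbf 1\{|\psi_v(X_i)|>\tau\}.$$
By (8), $\mathbb E\,\Xi\le5^d\omega(t)$. ∎

*Proof of Corollary 1.* Apply (1) to $R_k$, writing $R_k=b+k^{-1}\sum_ig(X_i)+W$. Orthogonality gives
$$b_v^2+\mathbb Eg_v^2/k+\mathbb EW_v^2\le r_k^2 .$$
For $T_k$, we have $\theta=\theta_0+b$ and $\psi=\psi_0+g$. Hence
$$\|\theta-\theta_0\|\le r_k,\qquad r\le r_k,\qquad\sigma\le\sigma_0+\sqrt k\,r_k,\qquad\omega(t)\le\omega_0(t)+\sqrt{kt}\,r_k .$$
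The first claim follows from (4), because $k\Lambda/n\le kt\le1$. The second follows from (5), because $\mathbb E\bar g_v^2\le kr_k^2/(2n)\le r_k^2$, and $\|\theta+\bar\psi\|\le R$ with probability tending to one. ∎

## C Proofs of the lower bounds

We use the packing argument of Hardt and Talwar (2010), adjusted for contamination.

**Lemma 2.** *Let $\mathbf Z_0,\dots,\mathbf Z_N$ be random datasets whose targets are at least $2a$ apart. Suppose that each $\mathbf Z_j$ can be coupled with $\mathbf Z_0$ so that they differ in at most $2nu$ entries on average, where*
$$u=\frac\eta4+\frac{\log(N/(4\delta))}{8n\varepsilon}.$$
*If $2\eta n$ entries may be corrupted, then the target is not estimable to accuracy $a$.*

*Proof.* Suppose that some $\varepsilon$-DP estimator $\hat\theta$ succeeds, and let $O_j$ be the open ball of radius $a$ about the $j$th target. With probability at least $3/4$, the coupled datasets differ in at most $8nu=2\eta n+h$ entries, where $h=\varepsilon^{-1}\log(N/(4\delta))$. Let the adversary alter $\mathbf Z_j$ so as to remove up to $2\eta n$ of these differences. Applying Definition 1 to each remaining difference gives
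$$\Pr(\hat\theta(\mathbf Z_0)\in O_j)\ge e^{-\varepsilon h}(3/4-\delta)\ge2\delta/N,\qquad j=1,\dots,N .$$
The balls are disjoint, so $\hat\theta(\mathbf Z_0)$ misses $O_0$ with probability at least $2\delta$. This is a contradiction. ∎

For samples of size $2n$, the coupling exists whenever the distributions are within total variation distance $u$. The choices $N=1$ and $N=2^d$ give $u=u_0$ and $u=u_d$.

*Proof of Theorem 2.* (a) Let $u=u_0$, and take $v$ and $w$ attaining $\omega(u)$. By restricting $w$ to one sign of $\psi_v$, we obtain $|\mathbb E\psi_vw|\ge\omega(u)/2$ with $p=\mathbb Ew\le u$. Define
$$\frac{dQ}{dP}=\frac{1-w}{1-p}=1+h .$$
Then $\mathrm{TV}(P,Q)\le u$, $|\mathbb E_Q\psi_v|\ge\omega(u)/2$, and $\chi:=\mathbb Eh^2\le p/(1-p)\le2u$.

The remainder $W$ is orthogonal to the constant and linear terms of $\prod_i(1+h(X_i))$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_{Q^k}W_v|\le r\sqrt{(1+\chi)^k-1-k\chi}\le k\chi r\le2kur .$$
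By (1), the two values of $\mathbb ET$ are at least $\omega(u)/2-2kur$ apart. Now apply Lemma 2.

(b) Let $u=u_d$ and $N=2^d$. By a volume argument, the unit ball contains points $z_0,\dots,z_N$ that are $1/3$ apart. Let $Q_j$ put mass $u$ on the symbol $j$ and mass $1-u$ on a blank symbol. Write $I_{ij}=\mathbf 1\{x_i=j\}$.

If $a\ge kub$, take $T=\frac{a}{ku}\sum_{i,j}I_{ij}z_j$. Under $Q_j$, we have $r=0$, $\omega(u)\le a$ and $\mathbb ET=az_j$. Otherwise, take
$$T=\frac b{u\sqrt{\binom k2}}\sum_jz_j\sum_{i<l}(I_{ij}-u)(I_{lj}-u).$$
Under $Q_j$, the $j$th inner sum has mean zero, no linear part, and variance at most $\binom k2u^2$. Each other inner sum equals $\binom k2u^2$. Hence $\psi=0$, $r\le b$, and $\mathbb ET$ equals a fixed vector minus $bu\sqrt{\binom k2}\,z_j$.

In both cases, the targets are at least $\max(a,kub)/6$ apart, and Lemma 2 applies.

(c) Let $u=u_0$, and let the records be Bernoulli with mean $0$ or $u$. Take $T_k=u^\alpha\max_ix_i$, so that $\theta_0$ is $0$ or $u^\alpha$. The $L^2$ norm of $R_k$ is at most $u^\alpha e^{-ku/2}\le k^{-\alpha}$, and Lemma 2 applies. ∎

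*Proof of Proposition 1.* Let $u=u_0$. The adversary can give a block any value by changing one record. We may therefore apply Lemma 2 to the list of at most $2n/k$ block values. It suffices to find two parameter pairs whose values of $\theta_0$ are at least $u^{2/3}$ apart, and whose laws of $T_k$ are within total variation distance $ku$.

If $k\ge u^{-2/3}$, compare $(\theta_0,a)=(0,0)$ with $(u^{2/3},0)$. The distance is at most $u^{2/3}\sqrt k\le ku$.

Otherwise, compare $(0,0)$ with $(-a/k,a)$, where $a=\min(1,k\sqrt u)$. Then $a/k\ge u^{2/3}$. The variable $\sqrt k\,T_k$ is standard normal in the first case. In the second, it is a standard normal plus an independent centred variable of variance $2a^2/k$. The second derivative of the normal density has $L^1$ norm below one, so Taylor's theorem bounds the distance by $a^2/k\le ku$. ∎

## D Proof of Theorem 3

Put $\tau=C_1\bar\sigma^3$ and $\bar\rho=c_1/\tau$. We choose $C_1$ large, then $c_1$ small, and finally the constant $C_2$ below large. The pilot is assumed to be within $\bar\rho/2$ of $\theta_*$.

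The next lemma shows that an accurate estimator must have an informative linear part, however irregular it is otherwise. The integration by parts in its proof is the one behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 3.** *Let $\Delta=\theta_*-\theta$ satisfy $\|\Delta\|\le\rho\le\bar\rho$, and let $D=D(X)$ with $X\sim P_{\theta_*}$.*

*(i) For every $v$, we have $|\mathbb E\phi_\tau(D_v)-\Delta_v|\le\rho/64+\bar\sigma\sqrt{d/k}$ and $\mathbb E\phi_\tau(D_v)^2\lesssim\bar\sigma^2$.*

*(ii) The law of $D$ is within total variation distance $C\rho^4$ of a law whose covariance is at most $C\bar\sigma^2I$, and whose mean is within $\rho/16+2\bar\sigma\sqrt{d/k}$ of $\Delta$.*

*Proof.* Condition on $\vartheta$. Let $\mathbb E_\vartheta$ denote expectation when $X$ and $X^\circ$, like the anchors, are drawn from $P_\vartheta$.

Under $\mathbb E_\vartheta$, the mean of $D_v$ given $(X,X^\circ)$ is $\psi_v(X)-\psi_v(X^\circ)$, where $\psi$ is the influence function under $P_\vartheta$. By (1) and Condition 4, $\mathbb E_\vartheta\psi_v^2\le\bar\sigma^2$. The $k$ summands of $D_v$ are conditionally independent, and each has second moment at most $2\bar\sigma^2/k$. Hence
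$$\mathbb E_\vartheta D_v^2\le4\bar\sigma^2,\qquad\big(\mathbb E_\vartheta|D_v-\phi_\tau(D_v)|^{4/3}\big)^{3/4}\le\frac{(4\bar\sigma^2)^{3/4}}{\sqrt\tau}=\sqrt{8/C_1}=:\kappa.\tag{11}$$

(i) Condition 3 gives $\|p_{\theta'}-p_\vartheta(1+\langle\theta'-\vartheta,\dot\ell_\vartheta\rangle)\|_{L^1}\le\|\theta'-\vartheta\|^2/2$. Apply this with $\theta'=\theta_*$ and with $\theta'=\theta$. For any bounded $g$, we obtain
$$\mathbb E[g(D_v)\mid\vartheta]=\mathbb E_\vartheta\Big[g(D_v)\big\{1+\langle\theta_*-\vartheta,\dot\ell_\vartheta(X)\rangle+\langle\theta-\vartheta,\dot\ell_\vartheta(X^\circ)\rangle\big\}\Big]+O(\rho^2\|g\|_\infty).\tag{12}$$
Taking $g=\phi_\tau^2$ gives a second moment of at most $4\bar\sigma^2+6\bar\sigma\tau\rho+C\tau^2\rho^2\lesssim\bar\sigma^2$.

Next take $g=\phi_\tau$, which is odd. Exchanging $X$ and $X^\circ$ changes the sign of $D$, so the expectation on the right of (12) equals $\mathbb E_\vartheta[\phi_\tau(D_v)\langle\Delta,\dot\ell_\vartheta(X)\rangle]$. By (11) and Hölder's inequality, removing $\phi_\tau$ changes this by at most $\kappa\rho$.

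Let $b(\vartheta)=\mathbb E_\vartheta T_v-\vartheta_v$, so that $|b|\le\bar\sigma/\sqrt k$. The score has mean zero, and $T$ is bounded and symmetric. Differentiating $\mathbb E_\vartheta T_v$ therefore gives
$$\mathbb E_\vartheta[D_v\langle\Delta,\dot\ell_\vartheta(X)\rangle]=k\,\mathbb E_\vartheta[T_v(X,S_1)\langle\Delta,\dot\ell_\vartheta(X)\rangle]=\Delta_v+\langle\Delta,\nabla b(\vartheta)\rangle .$$
Now average over $\vartheta$. If $\xi$ is uniform on the unit sphere, the divergence theorem gives
$$|\mathbb E\langle\Delta,\nabla b(\vartheta)\rangle|=\frac d\rho\,\big|\mathbb E[b(\theta+\rho\xi)\langle\Delta,\xi\rangle]\big|\le\frac d\rho\cdot\frac{\bar\sigma}{\sqrt k}\cdot\frac\rho{\sqrt d}=\bar\sigma\sqrt{d/k}.$$
The other errors total $\kappa\rho+C\tau\rho^2\le\rho/64$.

(ii) We first show that
$$\|p_{\theta'}^{1/4}-p_\vartheta^{1/4}\|_{L^4}\le\|\theta'-\vartheta\|/4 .$$
Along the segment from $\vartheta$ to $\theta'$, the density is the integral of its $L^1$ derivative, so it has a version that is absolutely continuous at almost every $x$. For $a>0$, the derivative of $(p+a)^{1/4}$ along the segment is at most $|\langle\theta'-\vartheta,\dot\ell\rangle|p^{1/4}/4$ in absolute value. Minkowski's inequality and the limit $a\downarrow0$ give the claim.

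For $\theta'\in\{\theta_*,\theta\}$, put $G_{\theta'}=\min(p_{\theta'}/p_\vartheta,2)$. The last display implies
$$\int(p_{\theta'}-2p_\vartheta)_+\lesssim\rho^4,\qquad\|G_{\theta'}-1\|_{L^4(P_\vartheta)}\lesssim\rho .$$
Let $G=G_{\theta_*}(X)G_\theta(X^\circ)$, and let $\nu(A)$ be the average over $\vartheta$ of $\mathbb E_\vartheta[G\,\mathbf 1\{D\in A\}]$. The measure $\nu$ lies below the law of $D$ and has mass at least $1-C\rho^4$. Since $G\le4$, its second moment in each direction is at most $16\bar\sigma^2$.

The integral of $\phi_\tau(D_v)$ under $\nu$ differs from $\mathbb E\phi_\tau(D_v)$ by at most $C\tau\rho^4$. For the unclipped part, antisymmetry and (11) give
$$\big|\mathbb E_\vartheta[G\{D_v-\phi_\tau(D_v)\}]\big|=\big|\mathbb E_\vartheta[(G-1)\{D_v-\phi_\tau(D_v)\}]\big|\lesssim\kappa\rho .$$
Combining these bounds with (i) and normalizing $\nu$ proves (ii). ∎

*Proof of Theorem 3.* Let $e$ be $C_2$ times the claimed bound. If $\bar\rho<2e$, return the pilot. Otherwise, put $H=\lfloor\log_2(\bar\rho/e)\rfloor\le\log_2n$ and $\rho_i=2^{i-H}\bar\rho\ge2^ie$. Select $H$ disjoint batches of records uniformly at random, with sizes given below. For $i=H,\dots,1$, perform the following stage.

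1. Draw $\theta$ uniformly from the ball of radius $\rho_i/2$ about the current estimate.
2. Compute the swap statistics of batch $i$, with centre $\theta$, radius $\rho_i$, and fresh randomness for each record.
3. Obtain the next estimate from them with an $\varepsilon$-DP aggregator.

Each record affects one input of one aggregator. Hence the procedure is $\varepsilon$-DP, and it uses at most $4nk$ evaluations.

We will show that, for each *fixed* $\theta\in B(\theta_*,\rho_i)$, the next estimate is within $\rho_i/4$ of $\theta_*$, except with probability $\delta_i=2^{-d-i}\delta$. This suffices, although the actual $\theta$ may depend on all the data through the adversary or the pilot. Indeed, suppose that the current estimate is within $\rho_i/2$ of $\theta_*$. Given the data, the batches and the earlier stages, the density of $\theta$ is at most $2^d$ times the uniform density on $B(\theta_*,\rho_i)$. So the probability that stage $i$ is the first to fail is at most $2^d\delta_i=2^{-i}\delta$. If no stage fails, the final error is at most $\rho_1/4<e$.

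(a) Take batches of size $n_i=\lceil(2/3)^in/2\rceil$. These sizes sum to at most $2n$. Use the ladder
$$M(v,s)=\theta_v+\frac1{n_i}\sum_{x\in\text{batch }i}\phi_\tau(D(x)_v)+\frac{2\tau s}{n_i},$$
with the ball $B(\theta,\rho_i)$ and resolution $\gamma=\rho_i/16$. Lemma 1 holds with failure probability $\delta_i/3$ for some integer $J\lesssim i\Lambda/\varepsilon$, and we take height $J+1$.

By Chernoff's bound for sampling without replacement, the batch has at most $2\eta n_i+Ci\Lambda$ corrupted records, except with probability $\delta_i/3$. Apply Lemma 3(i) and Bernstein's inequality to the uncorrupted version of the batch. Except with a further probability $\delta_i/3$, for all $v\in\mathcal V$ and $|s|\le J$,
$$|M(v,s)-\langle v,\theta_*\rangle|\le\frac{\rho_i}{64}+C\Big(\bar\sigma\sqrt{\frac{i\Lambda}{n_i}}+\tau\eta+\frac{\tau i\Lambda}{n_i\varepsilon}\Big)\le\frac{\rho_i}{64}+\frac{CC_1\,i(3/2)^ie}{C_2}\le\frac{\rho_i}{32}.$$
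Here we used $k\ge n$ and $\rho_i\ge2^ie$. Lemma 1 now bounds the error by $\rho_i/8+2\gamma=\rho_i/4$.

(b) We use the main theorem of Hopkins et al. (2022), in the following form. Consider $N$ independent samples from a law with mean of norm at most one and covariance at most $I$, of which a fraction $\eta'\le c$ is adversarially corrupted. For $0<\alpha\le1$, a polynomial-time $\varepsilon$-DP algorithm estimates the mean to within $\alpha+O(\sqrt{\eta'})$ with probability $1-\delta'$, provided that $N\ge\tilde O\big((d+\log(1/\delta'))/(\alpha^2\varepsilon)\big)$.

Take batches of equal size $N=\lfloor2n/H\rfloor$. Apply this algorithm to the swap statistics divided by $C\bar\sigma$, scale the result back, and add it to $\theta$. By Lemma 3(ii) and Chernoff's bound, except with probability $\delta_i/2$ the input is a corrupted sample from the law described there, with
$$\eta'\lesssim\eta+\rho_i^4+i\Lambda/N .$$
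Since $e\le\bar\rho/2$, both $\eta'$ and the norm of the scaled mean are small. Taking $\delta'=\delta_i/2$, the error of the next estimate is at most
$$\frac{\rho_i}{16}+C\bar\sigma\rho_i^2+C\bar\sigma\sqrt\eta+\bar\sigma\,\tilde O\big(\sqrt{\Lambda/(n\varepsilon)}\big).$$
This is at most $\rho_i/4$, because $\bar\sigma\rho_i\le c_1$ and $\rho_i\ge e$. ∎
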